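\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}
\newtheorem{openproblem}{Open Problem}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Bern}{\mathsf{Bern}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\hk}{\mathsf{hk}}
\newcommand{\ek}{\mathsf{ek}}
\newcommand{\td}{\mathsf{td}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\one}{\mathbf{1}}

\title{Identity-Based Encryption From The Noisy $k$-XOR Problem\\ Above The Moore Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider noisy $k$-XOR in dimension $n$ with $m=n^\beta$ samples and noise $\Bern(n^{-\delta})$. Between the Moore bound $\beta=\delta+\frac k2(1-\delta)$ and the known efficient algorithms lies a triangle of pairs $(\beta,\delta)$ whose complexity is open \cite{Ban26}. We show that hardness at any single point above the Moore bound implies: I.~Identity-based encryption; II.~Lossy trapdoor functions; III.~Collision-resistant hashing. This holds for every constant $k\ge3$ and every efficiently samplable distribution of hypergraphs, and it suffices that testing with constant advantage is hard. Earlier code-based constructions of these primitives used a dense matrix, because the natural sparse construction compresses only in a regime where noisy $k$-XOR is easy. Unconditionally, we show that on \emph{every} hypergraph above the Moore bound, testing reduces to a problem in $\mathsf{SZK}$ and finding a short cycle reduces to finding a collision. All of these results come from one polynomial-time algorithm, which finds short near-cycles in arbitrary hypergraphs at the Moore density.
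\end{abstract}

\begin{figure}[H]
\centering
\begin{tikzpicture}[x=1.8cm,y=3.3cm,font=\small]
\fill[black!8] (1,1)--(3,.5)--(3,0)--(6.2,0)--(6.2,1.2)--(1,1.2)--cycle;
\fill[blue!18] (1,1)--(3,.5)--(3,0)--cycle;
\draw[->] (0,0)--(6.4,0) node[right] {$\beta$};
\draw[->] (0,0)--(0,1.28) node[above] {$\delta$};
\draw[very thick,green!45!black] (1,1)--(3,0);
\draw[thick] (1,1.2)--(1,1)--(3,.5)--(3,0);
\draw[thick,dashed] (1,1)--(6,0);
\foreach \x/\l in {1/1,3/{k/2},6/k} \draw (\x,0)--(\x,-.02) node[below] {$\l$};
\draw (0,1)--(-.04,1) node[left] {$1$};
\node at (2.52,.45) {this note};
\node[green!45!black] at (1.55,.4) {Moore bound};
\node at (4.4,.95) {known to be easy};
\node[align=center] at (5.1,.48) {$r\mapsto A^Tr$ compresses\\ above the dashed line};
\end{tikzpicture}
\caption{The sample--noise plane for uniformly random matrices, drawn for $k=6$. Hardness anywhere in the blue triangle gives the primitives of Theorem~\ref{thm:main}. The usual sparse hash function compresses only above the dashed line $\beta=\delta+k(1-\delta)$, which lies inside the easy region.}
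\label{fig:plane}
\end{figure}

\section{Introduction}

In the noisy $k$-XOR problem, also called sparse LPN, we observe $m$ linear equations over $\F$ in $n$ unknowns. Each equation involves $k$ unknowns and is wrong with probability $\eta=n^{-\delta}$. Bangachev \cite{Ban26} recently collected the polynomial-time algorithms for this problem and, extending \cite{AF09}, improved on those of \cite{DJ24,CSZ24}. For $m=n^\beta$ and $\delta\in(0,1)$, they succeed when
\[
\beta>\min\big(k/2,\ \delta+(k-1)(1-\delta)\big).
\]
Each of them finds a \emph{cycle}, a nonempty set of rows summing to zero, of length about $1/\eta$ or less. Such cycles already exist once $\beta$ exceeds the \emph{Moore bound} $\delta+\frac k2(1-\delta)$. In the triangle between the two thresholds (Figure~\ref{fig:plane}) the cycles are there, but no efficient way to find them is known.

Bangachev asks whether the whole triangle is easy, and whether its hardness could be derived from an established assumption. We study a question that bears on both: \emph{How strong an assumption is hardness above the Moore bound?} We allow the matrix to come from any samplable distribution. Throughout, $k\ge 3$ and $\delta\in(0,1)$ are constants, $m$ is polynomial in $n$, logarithms are in base 2, and $|v|$ is Hamming weight. We identify a binary vector with its support.

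\begin{problem}[Testing On An Ensemble]\label{prob:test}
An \emph{ensemble} is a sequence of distributions, samplable in time $\mathsf{poly}(n)$, on matrices $A\in\F^{m\times n}$ whose rows all have weight $k$. Given $A$ from the ensemble and $y\in\F^m$, decide between
\[
\mathsf H_0:\ y\text{ is uniform},\qquad\qquad
\mathsf H_1:\ y=As+e,\quad s\sim\mathsf{Unif}(\F^n),\quad e\sim\Bern(\eta)^{\otimes m}.
\]
The problem is \emph{hard} if every polynomial-size circuit family has advantage below $1/100$ for all large $n$.
\end{problem}

Independent uniform rows give the problem of \cite{Ban26}. We say that $m$ is \emph{above the Moore bound} if
\begin{equation}\label{eq:moore}
m\ \ge\ n^{\delta+\frac k2(1-\delta)}\,(\log n)^{4k}.
\end{equation}
Every interior point of the triangle satisfies \eqref{eq:moore} for large $n$.

\begin{theorem}\label{thm:main}
Suppose that Problem~\ref{prob:test} is hard for some $k$, some $\delta$, and some ensemble above the Moore bound. Then the following exist, with negligible advantage for all polynomial-size adversaries.
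\begin{enumerate}
\item Adaptively secure identity-based encryption (IBE).
\item Lossy trapdoor functions with $N$-bit inputs, $O(N)$-bit outputs, and lossy image size $2^{o(N)}$.
\item Collision-resistant hash functions.
\end{enumerate}
\end{theorem}

So either the whole triangle is easy, on every ensemble, or noisy $k$-XOR alone yields IBE. We do not decide which alternative holds. Our second result needs no assumption and covers worst-case matrices.

\begin{theorem}\label{thm:szk}
There are randomized polynomial-time algorithms that do the following, with probability $1-o(1)$, for every $A\in\F^{m\times n}$ above the Moore bound whose rows have weight $k$.
\begin{enumerate}
\item Given $A$, output a circuit from $N$ bits to $o(N)$ bits such that any collision in it can be turned, in polynomial time, into a cycle of length at most $n^\delta$.
\item Given $(A,y)$, output two circuits whose output distributions have statistical distance $o(1)$ under $\mathsf H_0$ and $1-o(1)$ under $\mathsf H_1$.
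\end{enumerate}
\end{theorem}

Telling these two distances apart is a problem in the class $\mathsf{SZK}$ of promise problems with statistical zero-knowledge proofs \cite{SV03}. Hence, if $\mathsf{SZK}$ is easy, then so is testing above the Moore bound, even in the semirandom model.

\paragraph{Earlier Work.} Applebaum, Barak and Wigderson \cite{ABW10} built public-key encryption from noisy $3$-XOR with $O(n^{1.4})$ samples and noise $\Omega(n^{-0.2})$. This point lies on the Moore line. Theorem~\ref{thm:main} gives IBE at the same noise rate from $n^{1.4}\log^{12}n$ samples, assuming hardness of testing rather than of search.

For dense LPN with noise $\log^2 n/n$, IBE is known from \cite{BLSV18} (see also \cite{DGHM18}), and collision resistance and containment in $\mathsf{SZK}$ from \cite{BLVW19}. That assumption is broken in time $n^{O(\log n)}$. The closest work to ours is by Dao and Jain \cite{DJ24}, who sought lossy primitives at inverse-polynomial noise. The map $r\mapsto A^Tr$ on vectors of weight $n^\delta$ compresses when $\beta>\delta+k(1-\delta)$, but they showed that noisy $k$-XOR is easy there. They therefore introduced a new assumption, Dense-Sparse LPN, in which the sparse matrix is hidden by a dense one. From it they obtained lossy trapdoor functions and collision-resistant hashing. We know of no earlier construction of IBE or lossy trapdoor functions from noisy $k$-XOR itself in a regime that is not broken.

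\paragraph{The Tool: Near-Cycles With A Prescribed Label.} Inside the triangle, a typical short $r$ has $|A^Tr|\approx k|r|$, and nothing is compressed. We instead encode the input as a very atypical $r$, a \emph{near-cycle}, for which almost all columns cancel. Put $q=\lceil\log^2n\rceil$.

\begin{lemma}\label{lem:near}
There are a constant $C_k$, a randomized polynomial-time algorithm $\Setup$, and a deterministic polynomial-time algorithm $\Find$ with the following property. Let $n$ be large, $\log^2 n\le w\le n/(8k)$ and $w\le N\le n$. Let $A\in\F^{m\times n}$ be any matrix with rows of weight $k$ and
\[
m\ \ge\ C_k\,q\,N\,(n/w)^{k/2}.
\]
Then $\Setup(A)$ outputs $V\in\F^{m\times N}$ and a string $\aux$. For every $x\in\F^N$, the vector $r(x)=\Find(A,V,\aux,x)\in\F^m$ satisfies
\[
|r(x)|\le 4N\qquad\text{and}\qquad|A^Tr(x)|\le 50\,w\log n .
\]
With probability $1-\exp(-\Omega(q))$ the key $(A,V,\aux)$ is \emph{good}, meaning that $V^Tr(x)=x$ for all $x\in\F^N$.
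\end{lemma}

The algorithm walks on a Kikuchi graph \cite{WEM19}. Counting such walks underlies the proofs of Feige's hypergraph Moore bound \cite{Fei08} in \cite{GKM22,HKM23,HKM+24}, and the sharp bound was proved in \cite{BKN+26,SH26}. Those arguments show that cycles exist. We need an efficient walk that can be steered by an arbitrary input and does not get stuck. Hashing by steered walks is familiar from \cite{CGL09}.

Whenever we apply Lemma~\ref{lem:near}, we take
\begin{equation}\label{eq:par}
N=\lfloor n^\delta/\log^3n\rfloor,\qquad w=\lfloor n^\delta/\log^8n\rfloor .
\end{equation}
Then $C_kqN(n/w)^{k/2}=O\big(n^{\delta+\frac k2(1-\delta)}\log^{4k-1}n\big)$, so \eqref{eq:moore} suffices. We write $A^Tr(x)$ as a padded list of its nonzero positions, which takes $O(w\log^2n)=O(N/\log^3 n)$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:szk}]
Run $\Setup$ and assume that the key is good. In particular, $x\mapsto r(x)$ is injective. Let $g(x)=A^Tr(x)$. If $x\ne x'$ and $g(x)=g(x')$, then $r(x)+r(x')$ is a cycle of length at most $8N\le n^\delta$. This proves the first part.

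For the second part and $b\in\{0,1\}$, let $X_b=(g(x),\ip{r(x)}{y}+b)$ with $x$ uniform. Under $\mathsf H_1$ we have $\ip{r(x)}{y}=\ip{g(x)}{s}+\ip{r(x)}{e}$. Let $\epsilon$ be the fraction of $x$ with $\ip{r(x)}e=1$. Comparing the last bit with $\ip{g(x)}s$ shows that $X_0$ and $X_1$ are at distance at least $1-2\epsilon$. Moreover, $\mathbb E\,\epsilon\le 4N\eta=o(1)$.

Under $\mathsf H_0$, the signs $(-1)^{\ip{r(x)}y}$ for distinct $x$ are orthonormal. Summing over the $2^{o(N)}$ values $v$ of $g$ and using Cauchy--Schwarz twice, the expected distance is
\[
2^{-N}\sum_v\mathbb E\,\Big|\sum_{x\in g^{-1}(v)}(-1)^{\ip{r(x)}y}\Big|\ \le\ 2^{-N}\sum_v|g^{-1}(v)|^{1/2}\ \le\ 2^{-N/2+o(N)} .
\]
Markov's inequality completes both cases.
\end{proof}

\section{Algorithms}\label{sec:alg}

We prove Lemma~\ref{lem:near} in four steps. Let $\theta=w/n\le 1/(8k)$, and let $\nu=\Bern(\theta)^{\otimes n}$ be a distribution on \emph{states} $z\in\F^n$. We move between states by adding rows of $A$ without changing the weight. If the rows in $r$ take $z_0$ to $z$, then $A^Tr=z_0+z$ is sparse, however many rows were used. Each step will be a permutation of the states that preserves $\nu$. The state therefore has law $\nu$ at all times, and we can count steps by linearity of expectation without knowing the structure of $A$.

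Define
\[
K=4\cdot 8^k,\qquad \rho=\frac1{4K^2},\qquad c_k=\frac{\rho}{16},\qquad d_t=2\big\lceil\theta^{\,t-k/2}\big\rceil\quad(1\le t\le k).
\]
$\Setup$ forms $q$ disjoint \emph{groups} of $m'=\lfloor m/q\rfloor$ rows and processes them independently. Steps I--III describe one group. We take $C_k$ large enough that $m'\ge(8/c_k)N\theta^{-k/2}$. Since $N\ge w$ and $nd_1\le 4w\theta^{-k/2}$, this also gives $m'\ge2nd_1$.

\paragraph{I. Buckets [Following \cite{GKM22,HKM23}].} For $t=k,k-1,\ldots,1$, do the following. While some set of $t$ columns is contained in at least $d_t$ unused rows, remove exactly $d_t$ of these rows and call them a \emph{bucket of type $t$}. The common $t$-set is the \emph{center} of the bucket. Deleting the center from a row leaves its \emph{petal}, which has size $k-t$.

At the end, every column lies in fewer than $d_1$ unused rows. Hence the buckets contain at least $m'-nd_1\ge m'/2$ rows. Larger centers were exhausted first, so in a bucket of type $t$,
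\begin{equation}\label{eq:codeg}
\text{a set $U$ with $1\le|U|\le k-t$ lies in fewer than $d_{t+|U|}$ petals.}
\end{equation}

\paragraph{II. Gates.} Fix a bucket $B$ of type $t$, and put $j=k-t$ and $a=\lfloor j/2\rfloor$. Split $B$ into equally many \emph{left} and \emph{right} rows. A \emph{move} consists of a left row and a right row whose petals $P,P'$ are disjoint. The two rows sum to $P\cup P'$. The move is \emph{available} at a state $z$ if
\[
|z\cap P|\ge a,\qquad|z\cap P'|\ge a,\qquad|z\cap P|+|z\cap P'|=j .
\]
Adding $P\cup P'$ to such a state exchanges the two counts. So it preserves $|z|$, and the move remains available.

\emph{Keep} each move independently with probability $\rho$. The \emph{gate} of $B$ \emph{fires} at $z$ if some kept move $(P,P')$ is the only kept move available at $z$ and also the only kept move available at $z+(P\cup P')$. In that case the gate maps $z$ to $z+(P\cup P')$. Otherwise it leaves $z$ unchanged. This rule plays the role of the edge deletion step in \cite{HKM23}.

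\begin{lemma}\label{lem:gate}
For every choice of kept moves, the gate preserves Hamming weight and the distribution $\nu$. If $z\sim\nu$ is independent of the kept moves, the gate fires with probability at least $\pi_B:=c_k|B|\,\theta^{k/2}$. In particular, $\pi_B\le 1$.
\end{lemma}

\begin{proof}
The firing condition is symmetric in $z$ and $z+(P\cup P')$. So the gate is a weight-preserving involution, and it preserves $\nu$.

There are at least $d_t^2/8$ moves. Indeed, if $t=k$ or $d_{t+1}=2$, then the petals are pairwise disjoint by \eqref{eq:codeg}. Otherwise $\theta^{t+1-k/2}>1$, so $d_{t+1}\le4\theta^{t+1-k/2}\le2\theta d_t$. Then each left petal meets at most $2k\theta d_t\le d_t/4$ of the $d_t/2$ right petals. Each move is available with probability at least $\theta^j(1-\theta)^j\ge\theta^j/2$.

Now fix a move $(P,P')$ and condition on an arbitrary value of $z$ on $P\cup P'$. For a petal $Q$, let $\phi(Q)$ be the conditional probability that $|z\cap Q|\ge a$. If $Q\cap(P\cup P')=U$, then $\phi(Q)\le2^k\theta^{\max(a-|U|,0)}$. There are at most $4^k$ possible sets $U$, and each occurs for at most $d_{t+|U|}$ petals. Since $t+a\ge(k+t-1)/2\ge k/2$,
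\[
d_{t+|U|}\,\theta^{\max(a-|U|,0)}\ \le\ 2\,\theta^{\,t+\max(a,|U|)-k/2}+2\ \le\ 4 .
\]
Hence $\sum_Q\phi(Q)\le K$. The two petals of a move are disjoint, so a move $(Q,Q')$ is available with conditional probability at most $\phi(Q)\phi(Q')$. It follows that some other kept move is available at $z$ with conditional probability at most $\rho K^2=1/4$. The value on $P\cup P'$ was arbitrary, so the same bound holds at $z+(P\cup P')$.

Thus, given that $(P,P')$ is kept and available, the gate fires with this move with probability at least $1/2$. These events are disjoint for different moves. Using $d_t\ge2\theta^{t-k/2}$, the firing probability is at least
\[
\frac{d_t^2}{8}\cdot\rho\cdot\frac{\theta^{k-t}}2\cdot\frac12\ \ge\ \frac{\rho}{16}\,d_t\,\theta^{k/2}. \qedhere
\]
\end{proof}

Summing over the buckets of the group,
\begin{equation}\label{eq:total}
\sum_B\pi_B\ \ge\ c_k\,\frac{m'}2\,\theta^{k/2}\ \ge\ 4N .
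\end{equation}

\paragraph{III. Sweeps.} $\Setup$ gives each bucket an independent uniform \emph{label} in $[N]$. For a left row of a bucket with label $i$, the corresponding row of $V$ is the unit vector $\one_i$. All other rows of $V$ are zero. $\Setup$ also draws $2mn$ independent \emph{seeds} for the group. A seed consists of a start state $z_0\sim\nu$ and an independent choice of kept moves for every bucket. The string $\aux$ records the buckets, labels and seeds of all groups.

Let $S\subseteq[N]$ be nonempty and put $\tau=\lceil|S|/8\rceil$. The \emph{sweep} of a seed for $S$ starts at $z_0$ and applies, once each and in a fixed order, the gates of the buckets whose labels lie in $S$. The seed is \emph{long} if $|z_0|\le2w$ and at least $\tau$ gates fire. If there is a long seed, take the first one, and let $r_S$ be the set of rows used in its first $\tau$ firings. Each firing uses one left row and one right row, and the weight of the state never changes. Therefore
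\begin{equation}\label{eq:sweep}
|r_S|=2\tau,\qquad|A^Tr_S|\le4w,\qquad V^Tr_S\subseteq S .
\end{equation}
We say that the group \emph{serves} $S$ if a long seed exists and $|V^Tr_S|\ge\tau/2$.

\begin{lemma}\label{lem:serve}
For an absolute constant $c>0$, a group serves any fixed nonempty $S$ with probability at least $1-\exp(-c\tau)$.
\end{lemma}

\begin{proof}
We reveal the randomness in three stages.

First, reveal the set $\mathcal E$ of buckets with labels in $S$. Each bucket belongs to $\mathcal E$ independently with probability $|S|/N$. By \eqref{eq:total}, $\sum_{B\in\mathcal E}\pi_B$ is a sum of independent $[0,1]$-valued variables with mean at least $4|S|\ge4\tau$. By the Chernoff bound, it is at least $2\tau$ with probability at least $1-\exp(-\tau/2)$. Fix such an $\mathcal E$.

Second, reveal the seeds. By Lemma~\ref{lem:gate}, the state entering any gate of a sweep has law $\nu$, and it is independent of the kept moves of that gate. So the expected number of firings is at least $2\tau$. This number need not be concentrated, and we repeat trials as in the treatment of semirandom instances in \cite{Ban26}. There are never more than $m$ firings, so there are at least $\tau$ with probability at least $\tau/m\ge1/m$. Also $\Pr[|z_0|>2w]\le\exp(-w/3)\le1/(2m)$. Each seed is thus long with probability at least $1/(2m)$. Some seed is long with probability at least $1-\exp(-n)\ge1-\exp(-\tau)$.

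Third, reveal the labels of the $\tau$ buckets used by $r_S$. These buckets are determined by $\mathcal E$ and the seeds, so their labels are still independent and uniform in $S$. Each label repeats an earlier one with conditional probability at most $(\tau-1)/|S|<1/8$. With probability at least $1-\exp(-\tau/24)$ there are at most $\tau/4$ repeats. Then at least $\tau/2$ labels occur exactly once, and each of these lies in $V^Tr_S$.

The failure probability is at most $1-(1-\exp(-\tau/24))^3$. This is below $1$ for every $\tau\ge1$ and is at most $3\exp(-\tau/24)$. So it is at most $\exp(-c\tau)$ for a suitable $c>0$.
\end{proof}

\paragraph{IV. The Algorithm $\Find$.} On input $x$, start with $S=x$ and $r=0$. While $S$ is nonempty, take the first group that serves $S$, add its $r_S$ to $r$, and delete $V^Tr_S$ from $S$. If no group serves $S$, return $0$. When $S$ is empty, return $r$.

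\begin{proof}[Proof of Lemma~\ref{lem:near}]
All steps take polynomial time, as $k$ is constant. A round uses $2\tau$ rows and deletes at least $\tau/2$ elements of $S$, so $|r|\le4N$. A round also shrinks $S$ by a factor of $15/16$ or better, so there are at most $16\ln N+1\le12\log n$ rounds. By \eqref{eq:sweep}, $|A^Tr|\le50w\log n$.

The loop maintains $V^Tr+S=x$. So the key is good whenever every nonempty $S$ is served by some group. The $q$ groups are independent. By Lemma~\ref{lem:serve} and a union bound over the sets of each size $\sigma$, this fails with probability at most
\[
\sum_{\sigma\ge1}N^\sigma\exp(-cq\sigma/8)=\exp(-\Omega(q)). \qedhere
\]
\end{proof}

\section{Constructions}

We now prove Theorem~\ref{thm:main}. The security parameter is $n$, and $N,w$ are as in \eqref{eq:par}. We first build a trapdoor hash for linear functions, a notion due to \cite{DGI+19}. The three primitives then follow along the lines of \cite{BLSV18,DGI+19,DJ24}.

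\paragraph{I. A Trapdoor Hash.} Problem~\ref{prob:test} only rules out constant advantage, so we combine $q$ independent copies.
\begin{itemize}
\item The \emph{hash key} $\hk$ consists of independent triples $(A_u,V_u,\aux_u)$ for $u\in[q]$, where $A_u$ is drawn from the ensemble and $(V_u,\aux_u)=\Setup(A_u)$. Write $r_u(x)$ for the output of $\Find$ in copy $u$. We call $\hk$ good if all triples are good, which fails with negligible probability.
\item The \emph{digest} of $x\in\F^N$ is $h(x)=(A_u^Tr_u(x))_{u\in[q]}$. It has $O(N/\log n)$ bits.
\item For $f\in\F^N$, the algorithm $\Gen(\hk,f)$ draws uniform $f_1,\ldots,f_q\in\F^N$ with sum $f$, uniform $s_u\in\F^n$, and $e_u\sim\Bern(\eta)^{\otimes m}$. It sets
\[
y_u=A_us_u+V_uf_u+e_u ,
\]
and outputs the \emph{evaluation key} $\ek=(y_u)_u$ and the \emph{trapdoor} $\td=(s_u)_u$.
\end{itemize}
Define three bits:
\[
\mathsf E(\ek,x)=\sum_u\ip{r_u(x)}{y_u},\qquad
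\mathsf D(\td,h)=\sum_u\ip{h_u}{s_u},\qquad
\xi(x)=\sum_u\ip{r_u(x)}{e_u}.
\]
For a good hash key, $\ip{r_u(x)}{V_uf_u}=\ip{x}{f_u}$. Hence, for every $x$,
\begin{equation}\label{eq:tdh}
\mathsf E(\ek,x)+\mathsf D(\td,h(x))=\ip fx+\xi(x),\qquad
\Pr_{\Gen}[\xi(x)=1]\le p:=4qN\eta=O(1/\log n).
\end{equation}

For IBE we need $\ek$ to hide $f$ even from someone who learns the error bit. We use Yao's XOR lemma.

\begin{fact}[\cite{GNW11}]\label{fact:xor}
For each $n$, let $Z$ be a random string of polynomial length and $b$ a jointly distributed bit. Let $\gamma<1$ be a constant. Suppose that every polynomial-size circuit family guesses $b$ from $Z$ with probability at most $(1+\gamma)/2$ for all large $n$. Take $q\le\mathsf{poly}(n)$ independent copies $(Z_u,b_u)$. Then every polynomial-size family guesses $b_1+\cdots+b_q$ from $Z_1,\ldots,Z_q$ with probability at most $(1+\gamma^q)/2+n^{-\omega(1)}$.
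\end{fact}

\begin{lemma}\label{lem:hide}
Assume the hypothesis of Theorem~\ref{thm:main}. For any $x,f,f'\in\F^N$ that depend only on $n$, the triple $(\hk,\ek,\xi(x))$ generated with $f$ is computationally indistinguishable from the one generated with $f'$.
\end{lemma}

\begin{proof}
By a hybrid argument over coordinates, we may assume $f'=f+\one_i$. Consider a single copy with a uniform bit $b$, and let
\[
Z=\big(A,\ V,\ \aux,\ As+b\,V\one_i+e,\ \ip{r(x)}e\big).
\]
Suppose that a polynomial-size family guesses $b$ from $Z$ with probability above $1/2+1/50$ for infinitely many $n$. We build a test for Problem~\ref{prob:test}. On input $(A,y)$, it runs $\Setup(A)$, draws $b$, gives $(A,V,\aux,y+bV\one_i,0)$ to the guesser, and accepts if the guess equals $b$. Under $\mathsf H_0$ it accepts with probability exactly $1/2$. Under $\mathsf H_1$ the guesser's input differs from $Z$ only when $\ip{r(x)}e=1$, which has probability at most $4N\eta=o(1)$. The test has advantage at least $1/50-o(1)$, a contradiction.

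So Fact~\ref{fact:xor} applies with $\gamma=1/25$. Since $25^{-q}$ is negligible, $\sum_ub_u$ can be guessed from $Z_1,\ldots,Z_q$ only with negligible advantage.

Given $Z_1,\ldots,Z_q$, draw uniform $g_1,\ldots,g_q\in\F^N$ with sum $f$. Add $V_ug_u$ to the fourth entry of $Z_u$, and sum the last entries. For any fixed bits $b_u$, the shares $g_u+b_u\one_i$ are uniform subject to having sum $f+(\sum_ub_u)\one_i$. We have therefore produced $(\hk,\ek,\xi(x))$ for $f$ if $\sum_ub_u=0$, and for $f'$ otherwise. A distinguisher would guess $\sum_ub_u$.
\end{proof}

Note that $\Gen$ needs only the public $\hk$. By a hybrid argument, Lemma~\ref{lem:hide} extends to polynomially many independent runs of $\Gen$ with one hash key.

\paragraph{II. Identity-Based Encryption.} A \emph{batch encryption} scheme has a public key $\hk$ that defines a hash $h$ on $N$-bit strings. Encryption takes $\hk$, a digest, and $N$ pairs of bits $(\mu_{i,0},\mu_{i,1})$. If the digest is $h(x)$, then the holder of $x$ recovers all the bits $\mu_{i,x_i}$, except with negligible probability. In the security game, the adversary chooses $x$, sees $\hk$, and then chooses two lists of pairs that agree on every $\mu_{i,x_i}$. It must be unable to distinguish their encryptions under $h(x)$.

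\begin{fact}[\cite{BLSV18}, building on \cite{DG17}]\label{fact:ibe}
A batch encryption scheme whose digests are at most half as long as its inputs implies adaptively secure identity-based encryption.
\end{fact}

Our digests have $o(N)$ bits, and longer inputs can be handled block by block. To encrypt under a digest $h$, do the following $n$ times independently for each $i\in[N]$. Run $\Gen$ with $f=(\mu_{i,0}+\mu_{i,1})\one_i$ and output the \emph{piece}
\[
\big(\ek,\ \mathsf D(\td,h)+\mu_{i,0}\big).
\]
We have $\mu_{i,0}+\ip fx=\mu_{i,x_i}$. So if $\hk$ is good and $h=h(x)$, then by \eqref{eq:tdh} the piece equals
\begin{equation}\label{eq:piece}
\big(\ek,\ \mathsf E(\ek,x)+\xi(x)+\mu_{i,x_i}\big).
\end{equation}
To decrypt, add $\mathsf E(\ek,x)$ to the second entry of each piece for position $i$ and take the majority. Given $\hk$, the $n$ errors are independent and each has probability at most $p$. So the majority is wrong with probability at most $(4p)^{n/2}$.

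For security, first write every piece in the form \eqref{eq:piece}. This changes nothing when $\hk$ is good. Then, one piece at a time, generate $(\ek,\xi(x))$ with $f=0$ instead. Each step is undetectable by Lemma~\ref{lem:hide} applied to $\one_i$ and $0$. Indeed, $x$ is chosen before $\hk$. The reduction uses its challenge for the piece if $\mu_{i,0}\ne\mu_{i,1}$, and otherwise the step changes nothing. The final ciphertext depends on the messages only through the bits $\mu_{i,x_i}$. So the scheme is a secure batch encryption, and Fact~\ref{fact:ibe} proves the first part of Theorem~\ref{thm:main}.

\paragraph{III. Lossy Trapdoor Functions.} Such a family \cite{PW08} has two computationally indistinguishable kinds of keys. Except with negligible probability, an \emph{injective} key comes with a trapdoor that inverts the function on all inputs, and a \emph{lossy} key defines a function with a small image.

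Fix a linear code $x\mapsto(\ip{f^{(1)}}x,\ldots,\ip{f^{(M)}}x)$ with $N\le M=O(N)$ that is efficiently decodable from a constant fraction of errors \cite{Spi96}. A key consists of $\hk$ and $\ek_1,\ldots,\ek_M$. For an injective key, $(\ek_l,\td_l)$ comes from $\Gen(\hk,f^{(l)})$. For a lossy key, it comes from $\Gen(\hk,0)$. The two kinds are indistinguishable by Lemma~\ref{lem:hide}. The function is
\[
F(x)=\big(h(x),\ \mathsf E(\ek_1,x),\ \ldots,\ \mathsf E(\ek_M,x)\big).
\]

Fix a good $\hk$, and let $\xi_1(x),\ldots,\xi_M(x)$ be the error bits. They are independent for each $x$. Put $\epsilon=3/\log(1/p)=o(1)$. The probability that some $x$ has at least $\epsilon M$ errors is at most
\[
2^N\cdot2^M\cdot p^{\epsilon M}\le2^{-M}.
\]
Suppose that no $x$ does. For an injective key, adding $\mathsf D(\td_l,h(x))$ to $\mathsf E(\ek_l,x)$ for each $l$ gives the codeword of $x$ with $o(M)$ errors, by \eqref{eq:tdh}. Decoding recovers $x$. For a lossy key, $\mathsf E(\ek_l,x)=\mathsf D(\td_l,h(x))+\xi_l(x)$. So $F(x)$ is determined by the digest and the error pattern, and the image has size at most
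\[
2^{O(N/\log n)}\sum_{l\le\epsilon M}\binom Ml=2^{o(N)} .
\]

\paragraph{IV. Collision Resistance.} The function $h$ itself is collision resistant. Suppose that an adversary, given $\hk$, finds $x\ne x'$ with $h(x)=h(x')$ with probability $\gamma$. Given $(\hk,\ek)$, run the adversary on $\hk$. Output $\mathsf E(\ek,x)+\mathsf E(\ek,x')$ if it finds a collision, and $0$ otherwise. For a good key and a collision, \eqref{eq:tdh} shows that the output is $\ip f{x+x'}+\xi(x)+\xi(x')$. This equals $1$ with probability at most $2p$ when $f=0$, and with probability $1/2$ when $f$ is uniform. So some fixed $f$ is distinguished from $0$ with advantage at least $\gamma(1/2-2p)-n^{-\omega(1)}$. By Lemma~\ref{lem:hide}, $\gamma$ is negligible. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Some Remarks}

\paragraph{Below The Moore Bound.} If $\beta<\delta+\frac k2(1-\delta)$, a matrix with independent uniform rows has, with high probability, no cycle of length at most $n^\delta$ \cite{Fei08}. So the exponent in \eqref{eq:moore} is optimal for the first part of Theorem~\ref{thm:szk}, and hence for Lemma~\ref{lem:near} with the parameters \eqref{eq:par}. We make no such claim for Theorem~\ref{thm:main}.

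\paragraph{Subexponential Security.} Inside the triangle, the fastest attacks we know of take time $\exp(n^{\Omega(1)})$. The constructions can retain this level of security. When $\beta$ is strictly above the Moore line, take $q=n^{\alpha}$, $N=n^{\delta-2\alpha}$ and $w=n^{\delta-4\alpha}$ for a small constant $\alpha>0$. The proof of Lemma~\ref{lem:near} is unchanged, the digest still has $o(N)$ bits, and $p=o(1)$. The negligible terms become $\exp(-n^{\Omega(1)})$, and the loss in circuit size in the XOR lemma is polynomial in $n$ and the inverse advantage. No analogous statement can hold for LPN with noise $\log^2n/n$.

\paragraph{Hardness Via Reductions.} Suppose that some assumption were shown to imply hardness at one point of the triangle, as suggested in \cite{Ban26}. By Theorem~\ref{thm:main}, that assumption would imply IBE. By Theorem~\ref{thm:szk}, it would imply that $\mathsf{SZK}$ is hard. We know of no such consequences for planted clique or for polynomially hard constant-noise LPN. Replacing the uniform matrix by a more convenient ensemble does not avoid this obstacle. Lattice assumptions, which already have both consequences, look like more plausible starting points.

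\paragraph{The Boundary.} Our constructions need a polylogarithmic factor of room above the Moore line, and they start from hardness of testing. The public-key scheme of \cite{ABW10} needs neither.

\begin{openproblem}
Does hardness of recovering the secret in noisy $3$-XOR, with $Cn^{1.4}$ samples and noise $n^{-0.2}/C$ for every constant $C$, already imply identity-based encryption?
\end{openproblem}

\paragraph{AI Usage Statement.} This note was written by an AI system.

\begin{thebibliography}{DGHM18}
\small
\bibitem[ABW10]{ABW10} B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
\bibitem[AF09]{AF09} N. Alon, U. Feige. On the power of two, three and four probes. SODA 2009.
\bibitem[Ban26]{Ban26} K. Bangachev. A short note on algorithms for the noisy $k$-XOR problem. arXiv:2610.27147, 2026.
\bibitem[BKN+26]{BKN+26} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti, R. Wang. The hypergraph Moore bound. arXiv:2607.14068, 2026.
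\bibitem[BLSV18]{BLSV18} Z. Brakerski, A. Lombardi, G. Segev, V. Vaikuntanathan. Anonymous IBE, leakage resilience and circular security from new assumptions. EUROCRYPT 2018.
\bibitem[BLVW19]{BLVW19} Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. EUROCRYPT 2019.
\bibitem[CGL09]{CGL09} D. Charles, E. Goren, K. Lauter. Cryptographic hash functions from expander graphs. Journal of Cryptology 22, 2009.
\bibitem[CSZ24]{CSZ24} X. Chen, W. Shu, Z. Zhou. Algorithms for sparse LPN and LSPN against low-noise. arXiv:2407.19215, 2024.
\bibitem[DG17]{DG17} N. D\"ottling, S. Garg. Identity-based encryption from the Diffie--Hellman assumption. CRYPTO 2017.
\bibitem[DGHM18]{DGHM18} N. D\"ottling, S. Garg, M. Hajiabadi, D. Masny. New constructions of identity-based and key-dependent message secure encryption schemes. PKC 2018.
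\bibitem[DGI+19]{DGI+19} N. D\"ottling, S. Garg, Y. Ishai, G. Malavolta, T. Mour, R. Ostrovsky. Trapdoor hash functions and their applications. CRYPTO 2019.
\bibitem[DJ24]{DJ24} Q. Dao, A. Jain. Lossy cryptography from code-based assumptions. CRYPTO 2024. arXiv:2402.03633.
\bibitem[Fei08]{Fei08} U. Feige. Small linear dependencies for binary vectors of low weight. In \emph{Building Bridges}, Springer, 2008.
\bibitem[GKM22]{GKM22} V. Guruswami, P. K. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC 2022.
\bibitem[GNW11]{GNW11} O. Goldreich, N. Nisan, A. Wigderson. On Yao's XOR-lemma. In \emph{Studies in Complexity and Cryptography}, Springer, 2011.
\bibitem[HKM23]{HKM23} J.-T. Hsieh, P. K. Kothari, S. Mohanty. A simple and sharper proof of the hypergraph Moore bound. SODA 2023.
\bibitem[HKM+24]{HKM+24} J.-T. Hsieh, P. K. Kothari, S. Mohanty, D. Munh\'a Correia, B. Sudakov. Small even covers, locally decodable codes and restricted subgraphs of edge-colored Kikuchi graphs. Preprint, 2024.
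\bibitem[PW08]{PW08} C. Peikert, B. Waters. Lossy trapdoor functions and their applications. STOC 2008.
\bibitem[SH26]{SH26} A. Schmidhuber, M. B. Hastings. A spectral proof of the hypergraph Moore bound. arXiv:2607.26028, 2026.
\bibitem[Spi96]{Spi96} D. Spielman. Linear-time encodable and decodable error-correcting codes. IEEE Transactions on Information Theory 42, 1996.
\bibitem[SV03]{SV03} A. Sahai, S. Vadhan. A complete problem for statistical zero knowledge. Journal of the ACM 50, 2003.
\bibitem[WEM19]{WEM19} A. S. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS 2019.
\end{thebibliography}

\end{document}
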